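# Analysis of transition counts between attractors for planar irreversible Langevin samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the numbers of transitions into two potential wells recorded along a trajectory of the multiscale integrator of Lu and Spiliopoulos. We work in the plane, with a smooth Morse potential $U$, irreversible drift $J\nabla U$, and step sizes for which the scheme, stopped at a high energy level, averages to a diffusion on a graph. The relative frequency of the transitions has been used to estimate the gluing probabilities of this diffusion. We show that it generally converges to something else, and we identify the limit for all observation lags tending to zero. If every step is observed, the counts are asymptotically proportional to the *lengths* of the two separatrix loops. If the lag is long on the fast time scale, they are proportional to the *square roots* of the gluing coefficients, except in a logarithmic window, where an explicit Gaussian walk gives the answer. For lags bounded on the fast time scale, weighting each transition by its depth recovers the gluing probabilities. In the experiment of Lu and Spiliopoulos the observed frequency is $0.4015$, the length law gives $0.397$, and the gluing probability is $0.266$.

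## 1. Introduction

This work concerns the transitions between potential wells along a numerical trajectory of an irreversible Langevin sampler. When the irreversible drift is strong, the energy and the index of the well converge to a diffusion on a graph [8, 18]. At a vertex where two wells merge, this diffusion chooses between them in proportion to the gluing coefficients
$$b_i=2\beta\oint_{\gamma_i}|\nabla U|\,d\ell ,$$
where $\gamma_i$ is the loop of the separatrix bounding well $i$ and $\beta$ is the temperature.

Lu and Spiliopoulos [14] proved that a split-step integrator, of the type introduced in [19], reproduces this diffusion. They also proposed to obtain the transition probabilities from the simulation: each time the energy falls through the saddle level, one records which well is entered. However, the limiting diffusion crosses that level infinitely often, so convergence of paths does not determine the counts. We ask what the counts measure.

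Our main result, Theorem 1, answers this in the plane under Conditions 1 and 2 below. After normalization, the count for well $i$ converges to a constant $F_i$ times the local time at the vertex. The constant depends on the lag between observations.

- If every step is observed, $F_i$ is proportional to the length $|\gamma_i|$.
- For lags of the order of the fast time scale, $F_i$ is an explicit integral along $\gamma_i$.
- For longer lags, $F_i$ is proportional to $\sqrt{b_i}$. The exception is the window where the lag exceeds the logarithmically long orbital period by a bounded factor. There $F_i$ is given by a Gaussian walk.

No choice of lags tending to zero makes the frequency a consistent estimator for all potentials (Corollary 2). In the first two cases, a simple weighting of the transitions is consistent.

In one dimension, crossing counts of a discretely observed diffusion are known to converge to local time [1, 7, 11]. The perimeter is also known to govern the short-time heat flux out of a set [16]. These results concern a fixed generator. Here the drift diverges, the curve passes through a saddle, and the invariant measure of the chain is unknown. In averaging theory, the local time at a vertex appears in [10], through crossings of a whole boundary layer. The closest earlier result is [9, Theorem 3.2], a star-graph limit for continuous-time cellular flows at intermediate times, whose excursion weights contain square roots of the gluing coefficients. Section 5.4 proves a version of it for the scheme by another method. The walk of Section 5.3 goes back to Mel'nikov and Meshkov [15], and a related chain is analyzed in [12]. Recent work on asymptotic-preserving schemes for these limits [4] treats the convergence of solutions. We know of no earlier limit theorem for sampled separatrix crossings in the averaging regime.

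We do not treat higher dimensions, the regularizing noise of [14], or rates of convergence.

Section 2 defines the integrator and the counts, and Section 3 revisits the experiment of [14]. Section 4 establishes the averaging results that we need. The main theorem is stated and proved in Section 5.

## 2. HMM integrator and its transition counts

Let $J$ be a rotation by a right angle, let $C=J\nabla U$, and let $\varphi_t$ be the flow of $C$. The sampler is
$$dZ_t=\big[-\nabla U(Z_t)+\varepsilon^{-1}C(Z_t)\big]dt+\sqrt{2\beta}\,dW_t .$$
Given a micro step $\tau$ and a macro step $\delta$, put $h=\tau/\varepsilon$. The integrator of [14] is
$$
\begin{aligned}
Z_n'&=Z_n-\tau\nabla U(Z_n)+hC(Z_n)+\sqrt{2\beta\tau}\,\xi_n',\\
Z_{n+1}&=Z_n'-(\delta-\tau)\nabla U(Z_n')+\sqrt{2\beta(\delta-\tau)}\,\xi_n'',
\end{aligned}
$$
with independent standard normal vectors $\xi_n',\xi_n''$. One step advances slow time by $\delta$ and fast time by $h$, so the effective stiffness parameter is $\rho=\delta/h$. We observe the chain every $m$ steps. The lag is $\Delta=m\delta$ in slow time and $s=mh$ in fast time.

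**Condition 1.** The potential $U\in C^\infty(\mathbb R^2)$ tends to infinity at infinity. It has finitely many critical points, all nondegenerate, and at most one on each component of a level set. A saddle $z_*$ is fixed, with $U(z_*)=0$. Its level component is a figure eight $\gamma=\gamma_1\cup\gamma_2$. Denote the components of $\mathbb R^2\setminus\gamma$ by $W_0,W_1,W_2$, where $W_0$ adjoins both loops and $W_i$ adjoins only $\gamma_i$. We assume $U>0$ in $W_0$ near $\gamma$.

**Condition 2.** As $\delta\to0$,
$$0<\tau\le\delta/2,\qquad \rho\to0,\qquad h^2/\delta\to\lambda\in[0,\infty),\qquad \Delta\to0 .$$

The theorem of [14] assumes $h^{3/2}/\delta\to0$, hence $\lambda=0$. We allow $\lambda>0$ because the experiment has $h^2/\delta=1/2$.

Fix a level $U_{\max}$ above all critical values. Let $D=\{U<U_{\max}\}$, and let $n_D$ be the first $n$ with $Z_n\notin D$. Let $\Gamma$ be the tree of components of level sets in $\bar D$, and let $Q:\bar D\to\Gamma$ be the projection. Put $O=Q(z_*)$ and $\partial=Q(\partial D)$. By convention, $Q(Z_n)=\partial$ for $n\ge n_D$.

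Fix a burn-in time $t_0>0$ and a horizon $t_1>t_0$. For $i=1,2$, let $\mathcal K_i$ be the set of integers $k$ such that
$$t_0\le k\Delta<t_1,\qquad (k+1)m<n_D,\qquad Z_{km}\in W_0,\qquad Z_{(k+1)m}\in W_i .$$
The count and the depth-weighted count are
$$N_i=\#\mathcal K_i,\qquad \widehat N_i=\sum_{k\in\mathcal K_i}|U(Z_{(k+1)m})| .$$
Put $b_0=b_1+b_2$. The gluing probability of well $i$, given that the limiting diffusion leaves $O$ downwards, is $b_i/b_0$.

## 3. Numerical example

The asymmetric test in [14, Section 3] uses the potential $\frac14(x^2-1)^2-\frac18x+y^2$, with $\delta=0.005$ and $h=0.05$. We read its counting rule as $m=1$. The reported counts are $2485$ for the left well and $3704$ for the right well.

The saddle is $(x_*,0)$ with $x_*\approx-0.12705$. With $R^2=2-2x_*^2$, the separatrix is
$$x=R\cos\alpha-x_*,\qquad y=\tfrac R2(R\cos\alpha-2x_*)\sin\alpha .$$
Quadrature gives the lengths $2.93$ (left) and $4.46$ (right). By the divergence theorem, $\oint_{\gamma_i}|\nabla U|\,d\ell=\int_{W_i}(3x^2+1)\,dx\,dy$, which equals $1.79$ (left) and $4.93$ (right).

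| Quantity | Share of the left well |
|---|---|
| Observed in [14] | $0.4015$ |
| Length law (Theorem 1, $m=1$) | $0.397$ |
| Square-root law (Theorem 1, long lags) | $0.376$ |
| Gluing probability | $0.266$ |

The experiment thus agrees with the length law and is far from the gluing probability. This does not contradict the convergence theorem of [14]. The symmetric test in that paper cannot detect the difference, since all three predictions then equal $1/2$. None of these numerical values is used below.

## 4. The averaging problem

Throughout, $K$ and $c$ denote positive constants independent of $\delta$, and slow times are bounded. We write $O_*(a)$ for a random variable whose quotient by $a$ has bounded moments of every order, uniformly in the starting point. A function $\phi$ is *invariant* if $C\cdot\nabla\phi=0$.

We modify $U$ outside a neighbourhood of $\bar D$ so that it is constant near infinity. This changes the stopped chain only on an event of probability $o(1)$. Let $P$ be the transition operator of the modified, unstopped chain, and let $P^*$ be its adjoint for Lebesgue measure.

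By the Morse lemma there are coordinates $(u,v)$ near $z_*$ in which
$$U=uv,\qquad C=\tilde\omega(u,v)(u\partial_u-v\partial_v),\qquad dz=du\,dv/\tilde\omega .$$
Here $\omega:=\tilde\omega(0,0)=|\det D^2U(z_*)|^{1/2}$. The axes cut the chart into four *sectors*. A sector with $U<0$ leads from a loop back to the same loop, and a sector with $U>0$ leads to the other loop.

An orbit of energy $x$ crosses $\{|u|,|v|\le r\}$ in time $\int_{|x|/r}^r du/(u\tilde\omega)$. This time is $\omega^{-1}|\log|x||+O(1)$, and its derivative in $x$ is $-(1+O(r))/(\omega x)$. Hence $\gamma$ has a neighbourhood $\Omega$, a component of $\{|U|<x_0\}$, in which the period has nonzero derivative off $\gamma$.

Fix a smooth invariant function $X$ that equals $U$ near $\gamma$, is locally constant outside $\Omega$, is positive on $W_0$, and is negative on $W_1\cup W_2$. For small $x>0$,
$$|\{|X|\le x\}|\le Kx|\log x|,\qquad \int_{\{|X|\le x\}}|\nabla U|\,dz\le Kx . \tag{1}$$

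### 4.1. Estimates for the scheme

Put $B=-\nabla U-\frac\lambda2(DC)C$.

**Lemma 3.** (i) The operators $P$ and $P^*$ have norm at most $1+K\delta$ on every $L^p$, and
$$\|P^*f\|_2^2+\beta\delta\|\nabla P^*f\|_2^2\le(1+K\delta)\|f\|_2^2 .$$
(ii) The kernel of $P^n$ is at most $K/(n\delta)$.

(iii) Let $\psi,\phi$ be smooth and constant near infinity, with $\phi$ invariant. In both the $L^1$ and the $L^\infty$ norm,
$$\|P\psi-\psi-hC\cdot\nabla\psi\|\le K\delta(\|\nabla\psi\|+\|D^2\psi\|), \tag{2}$$
$$\|P\phi-\phi-\delta(\beta\operatorname{tr}D^2\phi+B\cdot\nabla\phi)\|\le o(\delta)\|\nabla\phi\|+K\delta^{3/2}(\|D^2\phi\|+\|D^3\phi\|). \tag{3}$$
Moreover, $\|P^*\phi-\phi\|_\infty\le K_\phi\delta$.

*Proof.* Write $P=R_1G_\tau R_2G_{\delta-\tau}$. Here $G_t$ is convolution with the centred Gaussian of covariance $2\beta tI$, and $R_jf=f\circ\Phi_j$ with
$$\Phi_1=\mathrm{id}+hC-\tau\nabla U,\qquad \Phi_2=\mathrm{id}-(\delta-\tau)\nabla U .$$
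Since $\operatorname{div}C=0$ and $h^2=O(\delta)$, both maps are diffeomorphisms with Jacobian $1+O(\delta)$. Plancherel's theorem gives $\|G_tf\|_2^2+2\beta t\|\nabla G_tf\|_2^2\le\|f\|_2^2$. This proves (i).

For (ii) we follow Nash [17]. Let $\|f\|_1=1$ and $a_n=\|P^{*n}f\|_2^2$. Then $a_1\le K/\delta$. The inequality $\|g\|_2^4\le K\|\nabla g\|_2^2\|g\|_1^2$ and (i) give
$$a_n+c\delta a_n^2\le(1+K\delta)a_{n-1},$$
so $a_n\le K/(n\delta)$. The same argument applies to $G_{\delta-\tau}R_1G_\tau R_2$, and thus bounds $P^n:L^1\to L^2$. Duality gives (ii).

For (iii), write
$$P-I=(R_1-I)+R_1(G_\tau-I)+R_1G_\tau(R_2-I)+R_1G_\tau R_2(G_{\delta-\tau}-I),$$
and use Taylor's formula with integral remainder in each bracket. Each prefactor changes a function $g$ by at most $K\sqrt\delta\|\nabla g\|$. For invariant $\phi$, differentiating $C\cdot\nabla\phi=0$ along $C$ gives $C^TD^2\phi\,C=-(DC)C\cdot\nabla\phi$, which accounts for the $\lambda$ term in $B$. Finally, $\Phi_1^{-1}=\varphi_{-h}+O(\delta)$, so each factor of $P^*$ changes $\phi$ by $O(\delta)$. ∎

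Merging the two noises gives
$$Z_{n+1}=Z_n+hC(Z_n)+\sqrt{2\beta\delta}\,\xi_n+O(\delta), \tag{4}$$
with independent standard normal vectors $\xi_n$. Let $Z_0=z$. Since $X$ is invariant,
$$X(Z_n)-X(z)=\sqrt{2\beta\delta}\sum_{k<n}\nabla X(Z_k)\cdot\xi_k+O\Big(\delta\sum_{k<n}(1+|\xi_k|^2)\Big). \tag{5}$$
If $nh$ is bounded, Gronwall's inequality and the Burkholder inequality give
$$\max_{k\le n}|Z_k-\varphi_{kh}z|=O_*(\sqrt{n\delta}), \tag{6}$$
and therefore
$$X(Z_n)-X(z)=\sqrt{2\beta\delta}\sum_{k<n}\nabla X(\varphi_{kh}z)\cdot\xi_k+O_*(n\delta). \tag{7}$$

### 4.2. The limiting diffusion

On an edge of $\Gamma$, with the energy $x$ as coordinate, define the integrals over the level curve
$$T(x)=\oint\frac{d\ell}{|\nabla U|},\qquad b(x)=2\beta\oint|\nabla U|\,d\ell,\qquad a(x)=\oint\frac{B\cdot\nabla U}{|\nabla U|}\,d\ell .$$
Area projects to the measure $T\,dx$. Let $Y$ be the Feller diffusion on $\Gamma$ with generator
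$$\mathcal Lf=\frac{(bf')'}{2T}+\frac aTf',$$
gluing conditions $\sum\pm\,bf'=0$ at the saddles, and absorption at $\partial$ [8, Chapter 8]. For $\lambda=0$ this is the stopped diffusion of [14].

Let $V$ be the space of invariant functions in $H_0^1(D)$, and let $H$ be its closure in $L^2(D)$. Integration by parts on the edges, as in [2], identifies the killed semigroup $S_t$ with that of the form
$$\mathcal E(f,g)=\int_D(\beta\nabla f\cdot\nabla g-g\,B\cdot\nabla f)\,dz,\qquad f,g\in V .$$
The ratio $a/b$ is bounded. Since $\Gamma$ is a tree, $\mathcal L$ is self-adjoint for the equivalent measure $e^\Psi T\,dx$, where $\Psi'=2a/b$.

Let $\mathcal A$ be the algebra of smooth functions on $\Gamma$ that are constant near each vertex and vanish near $\partial$. We regard them as elements of $C_c^\infty(D)$. They are dense in $V$, because $b$ is bounded and vanishes linearly at the extrema of $U$.

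We use the following theorem of Lions [13]. For a form of this type, a weak solution of the forward equation that lies in $L^2(t',t'';V)$ is continuous in $H$ and evolves by the adjoint semigroup.

**Proposition 4.** If $Z_0=z_\delta\in D$ and $z_\delta\to z\in\bar D$, then $Q(Z_{\lfloor\cdot/\delta\rfloor})$ converges in law to $Y$ started at $Q(z)$.

*Proof.* For $\phi\in\mathcal A$, (3) gives $|P\phi-\phi|\le K_\phi\delta$. Together with the constants, $\mathcal A$ is dense in $C(\Gamma)$. Tightness follows from [6, Theorems 3.9.1 and 3.9.4]. The jumps vanish, so every limit $Y'$ is continuous.

Let $p_n$ be the density of $Z_n$ on the event $n<n_D$. Put $\tilde p_n=P^*p_{n-1}$, so that $p_n=1_D\tilde p_n$. Lemma 3 gives, for each $t'>0$,
$$p_n\le\frac K{n\delta},\qquad \sum_{t'\le n\delta\le t_1}\Big(\delta\|\tilde p_n\|_{H^1}^2+\|\tilde p_n-p_n\|_2^2\Big)\le K_{t'} . \tag{8}$$
Thus any weak limit $p$ of $p_{\lfloor t/\delta\rfloor}$ lies in $L^2(t',t_1;H_0^1(D))$.

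For $\psi\in C_c^\infty(D)$ we have $\langle p_{n+1}-p_n,\psi\rangle=\langle p_n,P\psi-\psi\rangle$. Summing over any time interval and using (2) gives
$$\delta\sum_n\langle p_n,C\cdot\nabla\psi\rangle=O(\rho).$$
Hence $p_t\in V$ for almost every $t$. For $\phi\in\mathcal A$, (3) gives $\frac d{dt}\langle p_t,\phi\rangle=-\mathcal E(\phi,p_t)$.

By Lions' theorem, $\mathbb E\phi(Y'_t)=\mathbb E\,S_{t-t'}\phi(Y'_{t'})$. Letting $t'\to0$ gives $\mathbb E\phi(Y_t')=S_t\phi(Q(z))$. The sequence $z_\delta$ and the horizon were arbitrary, so the semigroups converge uniformly in the starting point. The Markov property now identifies all finite-dimensional distributions. ∎

Let $\bar p_t(y,\cdot)$ be the density of $Y_t$ with respect to area. By (8) it is at most $K/t$. Near $O$, both $b$ and $T$ are bounded below. There, $V$ embeds in $C^{1/2}$, and $|f|^2\le K\|f\|_H\|f\|_V$. Since the semigroup is analytic, $\bar p_t(y,y')$ is continuous in $(t,y')$ for $t>0$ and $y'$ near $O$, uniformly in $y$.

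Take continuous probability densities $g_\zeta$ on $\Gamma$ whose supports shrink to $O$ as $\zeta\to0$. The last inequality shows that the $\alpha$-resolvent of $g_\zeta$ is at most $K\alpha^{-1/2}$ near $O$, for $\alpha\ge1$. Taking $\alpha=1/t$ and using the strong Markov property gives $\mathbb E_y\int_0^tg_\zeta(Y_r)\,dr\le K\sqrt t$. Consequently,
$$\mathbb E_y\int_0^tg_\zeta(Y_r)\,dr\longrightarrow\ell_t(y):=\int_0^t\bar p_r(y,O)\,dr\quad\text{uniformly in }y\text{ and }t\le t_1 . \tag{9}$$
The integrals $\int_0^tg_\zeta(Y_r)\,dr$ converge in probability to the local time $L_t$ at $O$, normalized by area. We write
$$L=L_{t_1}-L_{t_0} .$$
As for any regular point, almost surely $L>0$ if and only if $Y$ visits $O$ during $[t_0,t_1]$.

### 4.3. A local limit theorem at the separatrix

**Proposition 5.** Suppose that $z_\delta\to z$ as in Proposition 4, that $n\delta\to t\in(0,t_1]$, and that $\operatorname{dist}(z'_\delta,\gamma)\to0$. Then $p_n(z_\delta')\to\bar p_t(Q(z),O)$.

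*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the invariant functions, and let $P_D=1_DP1_D$. We first show, in the spirit of [3, 20], that for each $t'>0$,
$$\delta\sum_{t'\le n\delta\le t_1}\|(I-\Pi)1_\Omega p_n\|_2^2\to0 . \tag{10}$$

In action-angle coordinates, the Riemann–Lebesgue lemma and $T'\ne0$ show that $g\circ\varphi_\sigma\to0$ weakly as $\sigma\to\infty$, whenever $\Pi g=0$. For fixed $\sigma$ and $k=\lfloor\sigma/h\rfloor$, (6) shows that $P_D^kg\to g\circ\varphi_\sigma$ in $L^2$. By Rellich's theorem, both limits are uniform when $g$ and the test function come from bounded subsets of $H^1$.

Taking $g=(I-\Pi)1_\Omega\tilde p_{n+k}$, we obtain
$$\|g\|_2^2=\langle p_n,P_D^kg\rangle\le(e(\sigma)+o(1))\|\tilde p_n\|_{H^1}\|\tilde p_{n+k}\|_{H^1},$$
where $e(\sigma)\to0$ as $\sigma\to\infty$. Since $k\delta\to0$, summation and (8) prove (10).

Fix a small $r>0$. By (8) and (10), we can choose $n'=n-k$ with $k\delta\in[r,2r]$, such that $\tilde p_{n'}$ is bounded in $H^1$ and $(I-\Pi)1_\Omega p_{n'}\to0$. Along a subsequence, $n'\delta\to t''$ and $p_{n'}$ converges in $L^2(\Omega)$ to an invariant function. By Proposition 4 this function is $\bar p_{t''}(Q(z),Q(\cdot))$.

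Let $\phi\in\mathcal A$ be supported in $\Omega$, with $0\le\phi\le1$ and $\phi=1$ near $\gamma$. Lemma 3 gives
$$P_D^{*k}\phi(z'_\delta)=1+O_\phi(r),\qquad P_D^{*k}(1_D-\phi)(z_\delta')=O_\phi(r).$$
The kernel of $P_D^k$ is at most $K/r$, and $p_{n'}\le K/t$. Hence
$$p_n(z_\delta')=P_D^{*k}\big[\phi\,\bar p_{t''}(Q(z),Q(\cdot))\big](z_\delta')+O_\phi(r)+o(1).$$
Let $\delta\to0$, then $r\to0$, and then shrink the support of $\phi$ to $\gamma$. The continuity of $\bar p$ gives the claim. ∎

## 5. Analysis of the transition counts

Two further objects enter the result. Parametrize each loop by the flow, as $\gamma_i(\theta)$ with $\theta\in\mathbb R$, and put
$$\sigma_i(\theta)^2=\frac{2\beta}{s_0}\int_0^{s_0}|\dot\gamma_i(\theta+r)|^2\,dr .$$
For $s_0=0$ this is read as $2\beta|\dot\gamma_i(\theta)|^2$.

The *separatrix walk* starts from $y_0=y>0$ and $j_1=j\in\{1,2\}$. With independent standard normal variables $\mathcal N_k$, it evolves by
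$$y_k=y_{k-1}+\sqrt{b_{j_k}}\,\mathcal N_k,\qquad j_{k+1}=\begin{cases}j_k,&y_k<0,\\3-j_k,&y_k>0.\end{cases}$$
Put $M_i(0)=0$ and
$$M_i(k)=\sum_{j=1}^2\int_0^\infty\mathbb P_{y,j}(y_k<0,\ j_k=i)\,dy ,$$
and interpolate linearly between integers. In particular, $M_i(1)=\sqrt{b_i/2\pi}$.

Finally, let $\Lambda=|\log\rho|/(2\omega)$. To leading order, this is the period of an orbit of energy $-\sqrt\rho$.

**Theorem 1.** Assume Conditions 1 and 2, and let $Z_0=z\in D$. Define $w$ and $F_i$ as follows.

**(a)** If $s\to s_0\in[0,\infty)$, let
$$w=\sqrt\Delta,\qquad F_i=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\sigma_i(\theta)\,d\theta .$$
For $s_0=0$, and in particular for $m=1$, this is $F_i=\sqrt{\beta/\pi}\,|\gamma_i|$.

**(b)** If $s\to\infty$ and $s/\Lambda\to\kappa\in[0,\infty)$, let
$$w=\sqrt\rho,\qquad F_i=\begin{cases}\sqrt{b_i/2\pi},&\kappa\le1,\\ M_i(\kappa)/\kappa,&\kappa>1.\end{cases}$$

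**(c)** If $s/\Lambda\to\infty$, let
$$w=\sqrt{\frac{2\omega\Delta}{|\log\Delta|}},\qquad F_i=q_*\sqrt{\frac{2b_i}\pi},\qquad q_*=\frac{\sqrt{2b_0}}{\sqrt{2b_0}+\sqrt{b_1}+\sqrt{b_2}} .$$

In each case,
$$\big(Q(Z_{\lfloor\cdot/\delta\rfloor}),\ wN_1,\ wN_2\big)\ \Longrightarrow\ (Y,\ F_1L,\ F_2L).$$
In case (a), jointly with this, $\widehat N_i\Rightarrow\frac14b_iL$ for $i=1,2$.

Every sequence allowed by Condition 2 has a subsequence in one of the three cases.

**Corollary 2.** (i) Under the assumptions of Theorem 1, and conditionally on $N_1+N_2\ge1$,
$$\frac{N_1}{N_1+N_2}\to\frac{F_1}{F_1+F_2}\quad\text{in probability.}$$
In case (a), likewise, $\widehat N_1/(\widehat N_1+\widehat N_2)\to b_1/b_0$.

(ii) For every sequence of steps and lags satisfying Condition 2, there is a potential satisfying Condition 1 for which $N_1/(N_1+N_2)$, conditioned in the same way, does not converge to $b_1/b_0$.

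We first reduce the theorem to the computation of a flux, and then compute that flux in the three cases.

### 5.1. Reduction to a flux

On $\Sigma=(0,\infty)\times(-\infty,0)$, with coordinates $(y,y')$, define the measure
$$\mu_i^\delta(f)=\frac w\Delta\int_{W_0}\mathbb E_z\Big[f\Big(\frac{X(z)}w,\frac{X(Z_m)}w\Big);\ Z_m\in W_i\Big]\,dz .$$

**Lemma 6.** Suppose that $\mu_i^\delta\to\mu_i$ weakly, as finite measures on $\Sigma$, for $i=1,2$. Then the first convergence in Theorem 1 holds with $F_i=\mu_i(\Sigma)$. If also $\mu_i^\delta(|y'|)\to\mu_i(|y'|)<\infty$, then jointly $\widehat N_i\Rightarrow\mu_i(|y'|)L$.

*Proof.* We use Dynkin's method of comparing additive functionals through their means [5]. Fix $0\le f\in C_c(\Sigma)$, write $X_k=X(Z_{km})$, and put
$$A_t=w\sum_{k\Delta<t,\ km<n_D}f\Big(\frac{X_k}w,\frac{X_{k+1}}w\Big)1_{W_i}(Z_{(k+1)m}),\qquad A_t'=\Delta\sum_{k\Delta<t,\ km<n_D}g_\zeta(Q(Z_{km})).$$
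Using $km<n_D$ in place of $(k+1)m<n_D$ adds at most one term, of size $O(w)$.

The quantity
$$|X_{k+1}|-|X_k|-\operatorname{sgn}(X_k)(X_{k+1}-X_k)$$
is nonnegative, and it equals $2|X_{k+1}|$ at a transition. On the support of $f$ we have $|X_{k+1}|\ge c_fw$. Summing over $k$ and using (5) gives
$$\sup_z\mathbb E_zA_t\le K_f\sqrt{t+\Delta}. \tag{11}$$

The mean of the $k$th term of $A$ is $\Delta$ times the integral of $p_{km}$ against a nonnegative function. That function has mass $\mu_i^\delta(f)$ and is supported in $\{|X|\le K_fw\}$. Proposition 5, together with (11) for small times, therefore gives
$$\mathbb E_zA_t-\mu_i(f)\,\ell_t(Q(z))\to0\quad\text{uniformly in }z\in D\text{ and }t\le t_1 .$$
Put $E_t=A_t-\mu_i(f)A_t'$ and $e=\sup_{z,\,t\le t_1}|\mathbb E_zE_t|$. By Proposition 4 and (9), $e\to0$ as $\delta\to0$ and then $\zeta\to0$.

Expand $E_t^2$ and apply the Markov property at the end of the earlier of each pair of observation intervals. This gives
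$$\mathbb E_zE_t^2\le\big(K_fw+K_{f,\zeta}\Delta+2e\big)\,\mathbb E_z\big[A_{t_1}+\mu_i(f)A'_{t_1}\big].$$
The right side tends to zero in the same iterated limit. By Proposition 4, $A_t'$ converges jointly with the path to $\int_0^tg_\zeta(Y_r)\,dr$. Hence $A_{t_1}-A_{t_0}\Rightarrow\mu_i(f)L$, jointly with the path and for both wells.

Now let $f\uparrow1$. By (8), the omitted part of $wN_i$ has mean at most $K\mu_i^\delta(1-f)$, which is small by weak convergence. For $\widehat N_i$, let $f\uparrow|y'|$ instead. Since $Y$ is continuous, $X=U$ at all counted points with probability tending to one. ∎

**Lemma 7.** In cases (b) and (c), the measures $\mu_i^\delta$ are tight on $\Sigma$.

*Proof.* *Large energies.* Let $\phi=f(X/(K_0w))$, where $f$ is a smooth step from $1$ to $0$ across $[0,1]$, or across $[-1,0]$. By (1) and (2),
$$\|P^m\phi-\phi\|_1\le Km\|P\phi-\phi\|_1\le\frac{K\Delta}{K_0w}.$$
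The two choices of $f$ show that $\{y\ge K_0\}$ and $\{y'\le-K_0\}$ have measure at most $K/K_0$.

*Small energies.* Let $E$ be $\{0<X\le\eta w\}$ or $\{-\eta w\le X<0\}$. In case (c), (1) gives $(w/\Delta)|E|\le K\eta$ for small $\delta$. This suffices, by Lemma 3(i).

In case (b), split the lag into at most $2s$ blocks of bounded fast duration. A transition that starts or ends in $E$ changes the value of $1_E$ across some block. For a block of $n$ steps, we claim that for small $r>0$,
$$\int\mathbb P_z\big(1_E(Z_n)\ne1_E(z)\big)\,dz\le(Kr+K_r\eta+o(1))\,w . \tag{12}$$

Suppose first that $|z-z_*|\le r$. Since $E$ is invariant under the flow, the event forces $\operatorname{dist}(z,\partial E)\le K|Z_n-\varphi_{nh}z|$. By (6), its probability is at most $K(1+\operatorname{dist}(z,\partial E)/w)^{-4}$. In the Morse chart, $\partial E$ consists of hyperbolas and axes. Its $d$-neighbourhood therefore has area at most $Krd$ in the ball, and the contribution is at most $Krw$.

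If $|z-z_*|>r$, then (6) shows that $|Z_n-z_*|>cr$, except for a contribution $O_r(\rho^2)$. The part of $E$ at distance more than $cr$ from $z_*$ has area at most $K_r\eta w$. This proves (12).

By Lemma 3(i), the same bound holds for each block, up to a constant factor. Multiply by $2sw/\Delta=2/w$, and let $\eta\to0$ and then $r\to0$. ∎

### 5.2. The case of short lags

Assume (a). A transition from $z$ forces both $\operatorname{dist}(z,\gamma)$ and $|X(Z_m)|$ to be at most $K|Z_m-\varphi_sz|$. By (6),
$$\mathbb E_z\big[1+|X(Z_m)|/w;\ X(Z_m)<0\big]\le K\big(1+\operatorname{dist}(z,\gamma)/w\big)^{-4},\qquad z\in W_0 .$$
So the ball of radius $r$ about $z_*$ contributes $O(r)$ to $\mu_i^\delta(1+|y'|)$. The same bound justifies dominated convergence elsewhere.

Away from $z_*$ and near $\gamma_j$, use the energy $x=wy$ and the flow time $\theta$ as coordinates. They preserve area, so $(w/\Delta)\,dz=dy\,d\theta$. The point $Z_m$ is close to $\gamma_j(\theta+s_0)$, so a transition can only enter $W_j$. By (7), $X(Z_m)/w$ converges in law and in moments to $y+\sigma_j(\theta)\mathcal N$, with $\mathcal N$ standard normal.

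Thus $\mu_i^\delta\to\mu_i$, including the moment of $|y'|$, where
$$\mu_i(f)=\int_{\mathbb R}\int_0^\infty\mathbb E\big[f(y,y+\sigma_i(\theta)\mathcal N);\ y+\sigma_i(\theta)\mathcal N<0\big]\,dy\,d\theta .$$
Integrating in $y$ and using $|\dot\gamma_i|=|\nabla U|$, we get
$$\mu_i(\Sigma)=\frac1{\sqrt{2\pi}}\int\sigma_i\,d\theta,\qquad \mu_i(|y'|)=\frac14\int\sigma_i^2\,d\theta=\frac{b_i}4 .$$
Lemma 6 completes case (a).

### 5.3. The case of logarithmic lags

Assume (b). Then $w=\sqrt\rho\ge c\delta^{1/4}$, $s\le K|\log\rho|$, and $\Delta=sw^2=o(w)$. We first describe one passage of the saddle.

**Lemma 8.** Fix $\eta\in(0,1)$ and a small $r\le\eta^2/4$. Suppose that
$$|u(z)|<r,\qquad |v(z)|\le3r/2,\qquad \eta\le|U(z)|/w\le1/\eta .$$
Let $\nu$ be the smaller of $m$ and the first step at which $|u|\ge r$. Outside an event of probability at most $Kr+o(1)$, uniformly in $z$, the following holds for all $n\le\nu$. The point $Z_n$ lies in the sector of $z$, and
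$$|v(Z_n)|<2r,\qquad |U(Z_n)-U(z)|\le\sqrt r\,w,\qquad \Big|\log\frac{u(Z_n)}{u(z)}-\omega nh\Big|\le Krs .$$

*Proof.* Stop the chain also when $|v|\ge2r$. The drift of $v^2$ is at most $K\delta$ per step, and its martingale part has variance $O(\Delta)$. So this additional stopping has probability $o(1)$.

The drift of $u^2-v^2$ is $2h\tilde\omega(u^2+v^2)+O(\delta)$ per step. Optional stopping gives
$$\mathbb E\sum_{n<\nu}h|\nabla U(Z_n)|^2\le Kr^2+o(1).$$
The martingale in (5) therefore has variance at most $(Kr^2+o(1))w^2$, and the remainder is $O_*(\Delta)$. Doob's inequality gives the bound on the energy.

While that bound holds, $|u|,|v|\ge\eta w/(4r)$. With probability tending to one, $|\xi_n|\le\delta^{-1/10}$ for all $n<m$. The steps are then $o(w)$, so the sector cannot change. Writing $u_n=u(Z_n)$, we obtain from (4)
$$\log\frac{u_{n+1}}{u_n}=h(\omega+O(r))+\sqrt{2\beta\delta}\,\frac{\nabla u\cdot\xi_n}{u_n}+O\Big(\frac{\delta(1+|\xi_n|^2)}{u_n^2}\Big).$$
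Here $\delta/u_n^2\le4rh$. With probability tending to one, the remainders sum to at most $Krs$. The martingale, stopped when the energy bound fails, has variance $O(rs)=o(s^2)$. This proves the last estimate. ∎

Fix $f\in C_c(\Sigma)$. Starting points outside $\{|u|,|v|<r\}$ contribute $O_r(1/s)\to0$ to $\mu_i^\delta(f)$. Inside this square there are two sectors with $U>0$, one leading to each loop $\gamma_j$. In each of them, put
$$U=wy,\qquad |u|=re^{-\omega s\alpha}.$$
Then
$$\frac w\Delta\,dz=(1+O(r))\,dy\,d\alpha,\qquad 0<\alpha<\Lambda/s+o(1).$$

By Lemma 8, the chain leaves the square at fast time $s(\alpha+O(r))$, if it does so within the lag. By (6), it then follows $\gamma_j$ and reaches a point near $\{u=0,\ |v|=r\}$ in bounded fast time. By (7), its energy divided by $w$ receives an asymptotically independent centred Gaussian increment of variance $b_j-O(r^2)$.

Except with a probability that vanishes as $\eta\to0$, Lemma 8 applies again. The new passage starts with $|u|$ of order $w$, so it lasts $\Lambda+O(rs)$. It returns to the same loop if the energy is negative, and leads to the other loop otherwise. The number of passages within one lag is bounded. Thus, as $\delta\to0$, $r\to0$ and $\eta\to0$ in this order, the successive energies and loops converge to the separatrix walk.

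Suppose that $\kappa>0$. The range of $\alpha$ is bounded. For $\alpha$ outside a set of measure $O(r)$, the number of loops completed within the lag is
$$k(\alpha)=\max\{\lceil\kappa(1-\alpha)\rceil,0\}.$$
Therefore
$$\mu_i^\delta(f)\to\sum_{j=1}^2\int_0^{1/\kappa}\int_0^\infty\mathbb E_{y,j}\big[f(y,y_{k(\alpha)});\ y_{k(\alpha)}<0,\ j_{k(\alpha)}=i\big]\,dy\,d\alpha ,$$
where terms with $k(\alpha)=0$ vanish. The total mass is $\int_0^{1/\kappa}M_i(k(\alpha))\,d\alpha=M_i(\kappa)/\kappa$. For $\kappa\le1$ this equals $M_i(1)$.

Suppose now that $\kappa=0$. Then one loop is completed if $\alpha<1$, and none if $\alpha>1$. The same conclusion follows once we control the unbounded range of $\alpha$. Write $|v|=re^{-\omega s\alpha'}$. Gronwall's inequality in (4), followed by (5), gives
$$\mathbb E_z\big(X(Z_m)-X(z)\big)^2\le Kw^2se^{Ks}\big(e^{-2\omega s\min(\alpha,\alpha')}+\Delta\big).$$
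On the support of $f$ the energy changes by at least $c_fw$. So the region $\min(\alpha,\alpha')\ge K_0$ contributes at most
$$K_f\,se^{Ks}\big(e^{-2\omega sK_0}+\Delta\Lambda\big).$$
For a large fixed $K_0$ this tends to zero, because $e^{Ks}=\rho^{-o(1)}$. The remaining values of $\alpha$ have measure at most $2K_0$, and Lemma 8 applies to them. The limit again has mass $M_i(1)$.

Lemmas 6 and 7 complete case (b).

### 5.4. The case of long lags

Assume (c), and put $l=|\log w|$. Since $\Delta=s\rho\ge\rho$,
$$\Delta\sim w^2l/\omega,\qquad l/s\to0,\qquad \rho/w^2\to0 .$$
In particular, $\sqrt\delta/w\to0$.

Let $g\in C_c^\infty(0,\infty)$ with $0\le g\le1$. Put $q_0=g(X/w)$ and $q_n=P^{*n}q_0$. Lemma 3 and (1) give, for $n\le m$,
$$0\le q_n\le1+o(1),\qquad \|q_n\|_1\le Kwl,\qquad \frac1m\sum_{n=1}^m\|\nabla q_n\|_2^2\le\frac Kw . \tag{13}$$
In the coordinates $(x,\theta)$ along $\gamma_j$, take a subsequential weak-* limit $q^j(t,y,\theta)$ of $q_{\lceil tm\rceil}(wy,\theta)$. Here $t\in(0,1)$ and $y,\theta\in\mathbb R$. By (13), $\partial_yq^j$ is square integrable on bounded ranges of $\theta$.

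*Step 1: transport.* Suppose that
$$\|\psi\|_1\le Kwl,\qquad \|\nabla\psi\|_1+\|D^2\psi\|_1\le K/w . \tag{14}$$
By (2), $\langle q_{n+1}-q_n,\psi\rangle=h\langle q_n,C\cdot\nabla\psi\rangle+O(\delta/w)$. Summation by parts against $\Theta\in C_c^\infty(0,1)$ gives
$$\frac1{mw}\sum_n\Theta(n/m)\langle q_n,C\cdot\nabla\psi\rangle=O(l/s)\to0 . \tag{15}$$
Taking $\psi=f(U/w,\theta)$, with $f$ smooth and compactly supported, shows that $q^j$ does not depend on $\theta$.

*Step 2: the saddle.* Let $\Xi$ be a sector. Let $\chi$ be a cutoff in the Morse chart, equal to one near $z_*$, and let $f\in C_c^\infty(\mathbb R\setminus\{0\})$. Put
$$\psi=1_\Xi\,\chi\,f(U/w)\,\frac{\log|u|}l .$$
On its support, $|uv|\asymp w$, $|\psi|\le K$, and $|\nabla\psi|+|D^2\psi|\le K(u^{-2}+v^{-2})$. Since $\int_{cw}^1u^{-2}(w/u)\,du=O(1/w)$, condition (14) holds. Moreover,
$$C\cdot\nabla\psi=1_\Xi f(U/w)\Big[\frac{\chi\tilde\omega}l+(C\cdot\nabla\chi)\frac{\log|u|}l\Big].$$
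Where the flow enters the cutoff, $\log|u|/l\to-1$ and $\int C\cdot\nabla\chi\,d\theta=1$. Where it leaves, $\log|u|/l\to0$. Replacing $\tilde\omega$ by $\omega$ costs $O(1/l)$ in (15). Hence, weakly in $t$,
$$\frac w\Delta\big\langle q_{\lceil tm\rceil},\,1_\Xi\chi f(U/w)\big\rangle\to\int q^{\rm in}f\,dy ,$$
where $q^{\rm in}$ is the limit on the loop entering $\Xi$. With $\log|v|$ in place of $\log|u|$, we obtain the same statement for the loop leaving $\Xi$. The sectors with $U>0$ join different loops, so $q^1=q^2$ for $y>0$.

*Step 3: the limiting equation.* Let $\Gamma_*$ be the star with three rays. Define $\bar q$ on ray $0$ as the common value of $q^1$ and $q^2$ for $y>0$. On ray $i=1,2$, define it as $q^i$ for $y<0$. Each $q^j$ is locally $H^1$ across $y=0$, so $\bar q$ is continuous at the vertex for almost every $t$.

For $f\in C_c(\Gamma_*)$, let $f_w$ be the function equal to $f(X/w,i)$ on $W_i$. Put $c_0=2$ and $c_1=c_2=1$, the numbers of sectors in $W_0,W_1,W_2$. Steps 1 and 2 give, weakly in $t$,
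$$\frac w\Delta\langle q_{\lceil tm\rceil},f_w\rangle\to\sum_{i=0}^2c_i\int\bar qf\,dy,\qquad \frac\beta w\langle q_{\lceil tm\rceil},|\nabla U|^2f_w\rangle\to\sum_{i=0}^2\frac{b_i}2\int\bar qf\,dy ,$$
where the $i$th integral is over ray $i$. The neighbourhood of $y=0$ is negligible by (1) and (13). The $r$-ball about $z_*$ contributes $O(r^2)$ to the second limit. By (13), $\bar q$ is bounded and has bounded mass, so $\bar q\in L^2(0,1;H^1(\Gamma_*))$.

Now let $f$ be smooth and constant near the vertex. By (1), $\|D^kf_w\|_1\le Kw^{1-k}$ for $k=1,2,3$. Then (3) and $\sqrt\delta=o(w)$ give
$$\frac w\Delta\langle q_{n+1}-q_n,f_w\rangle=\frac1m\Big[\frac\beta w\langle q_n,|\nabla U|^2(f'')_w\rangle+o(1)\Big].$$
The bracket is bounded, so $(w/\Delta)\langle q_{\lceil tm\rceil},f_w\rangle$ converges uniformly on $[0,1]$. In the limit,
$$\frac d{dt}\sum_ic_i\int\bar qf\,dy=-\sum_i\frac{b_i}2\int\bar q'f'\,dy,\qquad \bar q|_{t=0}=g .$$
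These test functions are dense in $H^1(\Gamma_*)$. By Lions' theorem, $\bar q$ is the unique solution of $c_i\partial_t\bar q=\frac12b_i\bar q''$ that is continuous at the vertex and satisfies Kirchhoff's condition there with weights $b_i$.

*Step 4: the total flux.* For $f$ supported inside ray $i$, we have shown that
$$\mu_i^\delta(g\otimes f)\to\int\bar q(1,y)f(y)\,dy .$$
With Lemma 7, this gives weak convergence of $\mu_i^\delta$. To find the total mass, let $g\uparrow1$ on ray $0$. The solution increases to
$$1-(1-q_*)\operatorname{erfc}\frac{y}{\sqrt{b_0t}}\ \text{ on ray }0,\qquad q_*\operatorname{erfc}\frac{|y|}{\sqrt{2b_it}}\ \text{ on ray }i=1,2 .$$
Indeed, Kirchhoff's condition reads $(1-q_*)\sqrt{2b_0}=q_*(\sqrt{b_1}+\sqrt{b_2})$, which is the definition of $q_*$. At $t=1$, the integral over ray $i$ is $q_*\sqrt{2b_i/\pi}$. Lemma 6 completes case (c), and with it the proof of Theorem 1. ∎

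### 5.5. Proof of Corollary 2

Realize the convergence in Theorem 1 almost surely. If $N_1+N_2\ge1$ along a subsequence, then $Y$ visits $O$ during $[t_0,t_1]$, so $L>0$. Conversely, $L>0$ forces $N_1+N_2\to\infty$. Since $\mathbb P(L>0)>0$, part (i) follows.

For (ii), fix a potential and pass to a subsequence in one of the three cases. Multiply $U$ by a smooth function that is at least one, is large on an arc of $\gamma_1$, and equals one outside a small neighbourhood of that arc. A small perturbation away from $\gamma$ restores Condition 1, and we raise $U_{\max}$ if necessary. This leaves $\gamma$, $\omega$, $b_2$ and $\sigma_2$ unchanged, while $b_1$ becomes arbitrarily large. It suffices to show that $F_1/F_2=O(\sqrt{b_1})$ as $b_1\to\infty$.

In case (a) with $s_0=0$, the ratio is unchanged. For $s_0>0$, the modified arc contributes at most $b_1/s_0$ to $\sigma_1^2$, on an interval of bounded length. Hence $F_1\le K(1+\sqrt{b_1})$. Case (c) is immediate.

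For case (b), observe that the separatrix walk preserves Lebesgue measure on $\mathbb R\times\{1,2\}$. Each step therefore carries mass at most $\sqrt{b_i/2\pi}$ downwards across zero on loop $i$. By induction, the density on $y>0$ after $k$ steps is at least $2^{-k}$ on each loop. Consequently,
$$2^{1-k}\sqrt{b_i/2\pi}\le M_i(k)\le k\sqrt{b_i/2\pi},$$
which gives the required bound. ∎

The same construction shows that the counts at $m=1$ can rank the wells in the wrong order. One takes $\gamma_1$ shorter than $\gamma_2$ and makes $b_1$ larger than $b_2$.
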